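\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}

\newcommand{\es}{\varnothing}
\newcommand{\fS}{\mathscr S}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\Z}{\mathbb Z}

\title{\textbf{How many tests does a separable joint choice need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Carpentiere, Giarlotta, Petralia and Sudano (2025) propose to certify the separability of an $n$-dimensional joint choice by testing about $\log_2 n$ sets of dimensions. We determine how far such a reduction can go for complete joint choices that select at most $k$ alternatives per menu. A family of tests is conclusive exactly when it encodes a $d$-cover-free family, where $d=1$ for utility maximizers, $d=\lfloor\log_2(k+1)\rfloor$ for semiorders and interval orders, $d=k-2$ for rationalizable choices ($k\geq5$), and $d=k-1$ for arbitrary choices ($k\geq3$). Transitivity alone lowers $d$ by at most a constant factor: if every dimension has at least $k/7$ alternatives, partial orders force $d>k/7$. It follows that, for rationalizable choices with $k\geq5$, no test can be saved until $n$ exceeds $k^2-3k+4$. Finally, for $k\geq2$, certifying that a separable choice is rationalizable requires induced choices on exactly $\min\{k,n\}$ dimensions.
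\end{abstract}

\section*{Introduction}

A joint choice records which bundles are selected from menus that offer a set of options in each of $n$ dimensions. It is $S$-separable if the picks in the dimensions of $S$ do not react to what is offered elsewhere, and separable if this holds for every $S$. These notions are due to Carpentiere, Giarlotta, Petralia and Sudano (2025), henceforth CGPS. They propose to test $S$-separability only for the members $S$ of a \emph{selective} family, and show that about $\log_2 n$ sets suffice to form one. We ask how many such tests are really needed.

The answer depends on ties. The reduction in CGPS uses closure of separability under unions. This holds for single-valued choices, but it can fail when several bundles are selected, because a set of bundles is not determined by its projections. We therefore bound the number of selected bundles by $k$, and look for the families of tests that are conclusive under a given model of behavior. All our results concern complete joint choices.

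Call a family \emph{$d$-selective} if every set of at most $d$ dimensions is an intersection of its members. Our main result (Theorem~\ref{thm:main}) is that the conclusive families are exactly the $d$-selective ones, with $d$ as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
model of behavior & $d$\\
\hline\hline
maximization of a utility function & $1$\\
maximization of a semiorder, or of an interval order & $\lfloor\log_2(k+1)\rfloor$\\
rationalizable joint choice ($k\geq5$) & $k-2$\\
arbitrary joint choice ($k\geq3$) & $k-1$\\
\hline
\end{tabular}
\end{center}
The smaller values of $k$ are settled as well. Thus the logarithmic test of CGPS is valid and optimal for utility maximizers, however many ties they have. A threshold of perception makes it invalid once three bundles may be selected, but $d$ grows only logarithmically with $k$. Rationalizability, on the other hand, is worth just one unit of $d$.

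One might expect transitivity to explain the exponential gap between the second and the third row. It does not. We construct strict partial orders that force $d>k/7$, provided that each dimension has at least $k/7$ alternatives. For partial orders, we determine $d$ only up to this constant factor.

Known bounds on cover-free families turn these results into counts. For $k\geq2$ and $n\geq k^2$, interval orders need $O((\log k)^2\log n)$ tests, whereas rationalizable choices need $\Omega(k^2\log n/\log k)$. Choosing the tests adaptively does not help. We also find the exact limit of the second reduction in CGPS, which infers rationalizability from choices on fewer dimensions.

\subsubsection*{Relation with literature}

Our framework and the closure of separability under intersections come from CGPS, who extend a two-dimensional notion of Chambers, Masatlioglu and Turansick (2024); see also Kashaev, Pl\'avala and Aguiar (2024). We refer to the April 2025 version of CGPS. Its Theorems 1(i), 3 and 5 are stated for correspondences, and our examples show that they fail in that generality. The failure of closure under unions has a precedent for discrete preferences (Bradley, Hodge and Kilgour, 2005), in contrast with the continuous case (Gorman, 1968). Echenique (2014) proves that testing separability of utility on consumption data is computationally hard, which is a different question from ours.

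Separability of a correspondence is a form of the possibilistic no-signalling condition (Abramsky, 2013). The parity patterns in our two smallest examples with ties are familiar from that literature (Popescu and Rohrlich, 1994). The fact that $k$ coordinates distinguish a vector from $k$ others is the basic observation on witness sets (Bondy, 1972; Kushilevitz, Linial, Rabinovich and Saks, 1996).

Selective families are known in combinatorics as completely separating systems, and their least size was found by Spencer (1970). The $d$-selective families are dual to the cover-free families of Kautz and Singleton (1964) and Erd\H{o}s, Frankl and F\"uredi (1985). We prove no new bound on these objects, and use the existing ones, including that of Huang and Liu (2026). Our contribution is to show that they govern separability tests, and to compute $d$.

\smallskip
Section~\ref{sec:def} fixes the setting. Section~\ref{sec:depth} bounds the number of dimensions needed to detect a violation of separability. Section~\ref{sec:traps} gives the matching constructions and the one for partial orders. Section~\ref{sec:count} characterizes conclusive families and counts tests. Section~\ref{sec:rat} deals with tests of rationalizability, and Section~\ref{sec:end} lists what remains open.

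\section{Joint choices and their tests}\label{sec:def}

We first recall joint choices and the models of behavior that we compare. Then we say what it means for a family of tests to be conclusive.

\subsection*{Joint choices}

Fix a set $Q=\{1,\dots,n\}$ of dimensions, with $n\geq2$, and finite sets $X_q$ with $|X_q|\geq2$. An \emph{alternative} is an element of $\prod_q X_q$. A \emph{menu} is a product $A=\prod_q A_q$ of nonempty sets $A_q\subseteq X_q$. We use the following notation:
\begin{itemize}
\item $\pi_S$ is the projection onto the dimensions in $S$, and $x_S=\pi_S(x)$, $A_S=\pi_S(A)$;
\item $[x,y]=\prod_q\{x_q,y_q\}$ is the smallest menu containing $x$ and $y$;
\item $\mathbf 0$, $\mathbf 1$ and $e_i$ are the zero, all-one and unit vectors of a binary cube.
\end{itemize}

\begin{definition}[CGPS]
A \emph{(complete) joint choice} $c$ assigns to every menu $A$ a nonempty set $c(A)\subseteq A$. It is \emph{$S$-separable} if $\pi_S(c(A))$ depends only on $A_S$. In this case we also say that $S$ is separable, and write $c_S(A_S)=\pi_S(c(A))$ for the \emph{induced} choice. If every $S\subseteq Q$ is separable, $c$ is \emph{separable}.
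\end{definition}

The sets $\es$ and $Q$ are always separable. We call $c$ \emph{$k$-valued} if $|c(A)|\leq k$ for all menus $A$.

\begin{lemma}[CGPS, Theorem 1(ii)]\label{lem:cap}
If $S$ and $T$ are separable, so is $S\cap T$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ agree on $S\cap T$. The menu $E=(A_S,B_{Q\setminus S})$ agrees with $A$ on $S$ and with $B$ on $T$. Hence $\pi_{S\cap T}(c(A))=\pi_{S\cap T}(c(E))=\pi_{S\cap T}(c(B))$.
\end{proof}

\begin{counterexample}[\emph{Unions}]
Take three dimensions, each with alternatives $0$ and $1$, and let $b=\min A_3$. In the third dimension, pick $b$. In the first two, pick all of $A_1\times A_2$, unless $A_1=A_2=\{0,1\}$; in that case pick $\{00,11\}$ if $b=0$, and $\{01,10\}$ if $b=1$. Every single dimension is separable, but $\{1,2\}$ is not.
\end{counterexample}

\subsection*{Models of behavior}

A joint choice \emph{maximizes} a relation $\succ$ if $c(A)=\{x\in A: y\succ x\text{ for no }y\in A\}$ for all $A$. The relation is an \emph{interval order} (Fishburn, 1970) if there are real functions $u^-\leq u^+$ such that
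\[
y\succ x\iff u^-(y)>u^+(x).
\]
It is a \emph{semiorder} (Luce, 1956) if $u^+-u^-$ can be taken constant. Utility maximization is the case $u^+=u^-$.

\begin{definition}[CGPS]
Write $y\succ^c x$ if $y$ is chosen from some menu containing $x$, and $x$ is chosen from no menu containing $y$. Then $c$ is \emph{rationalizable} if it maximizes $\succ^c$.\footnote{We take this as the whole definition, and do not require in addition that $\succ^c$ be acyclic.}
\end{definition}

A rationalizable joint choice has the following two properties:
\begin{itemize}
\item[(R1)] if $x\in c(A)$ and $x\in B\subseteq A$, then $x\in c(B)$;
\item[(R2)] if $x\in A\setminus c(A)$, there is $y\in A$ such that $y\in c([x,y])$ and $x$ is chosen from no menu containing $y$.
\end{itemize}
The first is immediate. For the second, take $y\in A$ with $y\succ^c x$ and apply (R1) to $y$. Conversely, (R2) implies rationalizability, since a chosen alternative is always $\succ^c$-maximal.

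If $c$ maximizes a strict partial order, every rejected alternative is dominated by a chosen one, so $c$ is rationalizable. We thus have an increasing chain of six \emph{classes}: the maximizers of utility functions, of semiorders, of interval orders and of strict partial orders, the rationalizable joint choices, and all joint choices.

\subsection*{Conclusive families}

\begin{definition}
A family $\fS$ of subsets of $Q$ is \emph{conclusive} for a class and a bound $k$ if every $k$-valued joint choice in the class that is $S$-separable for all $S\in\fS$ is separable.
\end{definition}

\begin{definition}
A family $\fS$ is \emph{$d$-selective} if, whenever $K\subseteq Q$, $1\leq|K|\leq d$ and $q\notin K$, some $S\in\fS$ satisfies $K\subseteq S$ and $q\notin S$. The least size of such a family is $\sel_d(n)$.
\end{definition}

The selective families of CGPS are the $1$-selective ones. Define the \emph{depth} of a nonseparable joint choice as the least size of a set of dimensions that is not separable.

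\begin{lemma}\label{lem:depth}
If $\fS$ is $d$-selective and $c$ has depth at most $d$, some member of $\fS$ is not separable.
\end{lemma}

\begin{proof}
A nonseparable set of size at most $d$ is a proper subset of $Q$, hence an intersection of members of $\fS$. Apply Lemma~\ref{lem:cap}.
\end{proof}

\section{Bounds on depth}\label{sec:depth}

In this section we show that a violation of separability can escape all small sets of dimensions only if some menu produces many ties. We begin with a fact about sets of vectors.

\subsection*{Sets with the same projections}

Let $K$ be a set of $j$ dimensions. Two nonempty subsets of $\prod_{p\in K}X_p$ are \emph{twins} if they are distinct and have the same projection onto every proper subset of $K$. An \emph{$i$-neighbor} of $x$ is a vector that differs from $x$ exactly in dimension $i$. A \emph{star} consists of a \emph{center} $x$ and one $i$-neighbor of $x$ for each $i\in K$, the \emph{leaves}. For $j\geq3$, the center is the coordinatewise majority of the leaves, and the only element that is a neighbor of all the others.

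\begin{lemma}\label{lem:twins}
Let $F$ and $G$ be twins, and $x\in F\setminus G$.
\begin{itemize}
\item[\rm(i)] $G$ contains an $i$-neighbor $g_i$ of $x$ for each $i\in K$. In particular, $|G|\geq j$.
\item[\rm(ii)] If $j\geq3$, then $|F|\geq j+1$.
\item[\rm(iii)] If $j\geq4$ and $|F|,|G|\leq j+1$, then $F$ is a star with center $x$, and $G=F\setminus\{x\}$.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{(i)} Some element of $G$ agrees with $x$ on $K\setminus\{i\}$, and it is not $x$.

\underline{(ii)} This is clear if all $g_i$ belong to $F$. Otherwise, say $g_1\notin F$. By (i), $F$ contains an $i$-neighbor $f_i$ of $g_1$ for each $i\neq1$. These $j-1$ vectors differ from $x$ in dimension $1$. For distinct $l,l'\neq1$, the set $F$ also contains a vector $h_{l,l'}$ that agrees with $g_l$ outside $l'$. It agrees with $x$ in dimension $1$ but not in dimension $l$, so it is neither $x$ nor any $f_i$. Hence $|F|\geq j+1$.

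\underline{(iii)} Suppose again that $g_1\notin F$, and take distinct $l,l',l''\neq1$. The vectors $h_{l,l''}$ and $h_{l',l''}$ differ in dimension $l$, so $|F|\geq j+2$, which is excluded. Thus all $g_i$ lie in $F$, and $F$ is a star with center $x$.

If there were $w\in G\setminus F$, the same argument would make $G$ a star with center $w$. Its leaves would be the $g_i$, which gives $w=x$, a contradiction. So $G=F\setminus\{x\}$.
\end{proof}

\subsection*{Depth and the number of ties}

\begin{theorem}\label{thm:depth}
Let $c$ be a $k$-valued joint choice of depth $j\geq2$.
\begin{itemize}
\item[\rm(i)] We have $k\geq j$, and $k\geq j+1$ if $j\geq3$.
\item[\rm(ii)] If $c$ maximizes an interval order, then $k\geq2^j-1$.
\item[\rm(iii)] The joint choice $c$ does not maximize a utility function.
\item[\rm(iv)] If $c$ is rationalizable, then $k\geq3$, and $k\geq j+2$ if $j\geq4$.
\end{itemize}
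\end{theorem}

\begin{proof}
Fix a nonseparable set $K$ of size $j$. Write menus as $(A,B)$, with $A$ over $K$ and $B$ over $Q\setminus K$, and identify a vector with the menu that contains only that vector. Put $F(A,B)=\pi_K(c(A,B))$. All sets of fewer than $j$ dimensions are separable, so
\begin{equation}\label{eq:proj}
\pi_T(F(A,B))=c_T(A_T)\qquad\text{for all }T\subsetneq K.
\end{equation}
Therefore, for fixed $A$, any two sets $F(A,\cdot)$ are equal or twins. They are equal if some component of $A$ is a singleton.

Since $K$ is not separable, there are $A,B,B'$ and $x\in F(A,B)\setminus F(A,B')$. Choose $w$ with $(x,w)\in c(A,B)$. If $c$ is rationalizable, as it is in parts (ii)--(iv), then (R1) gives
\begin{equation}\label{eq:w}
x\in F(A',w)\qquad\text{for every menu }A'\text{ with }x\in A'\subseteq A.
\end{equation}

\underline{(i)} Apply Lemma~\ref{lem:twins} to $F(A,B)$ and $F(A,B')$.

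\smallskip
\underline{(ii)} Let $(t,v)$ maximize $u^-$ on $(A,B')$, and put $H=[x,t]$. As $(x,v)$ is rejected from $(A,B')$, we have $(t,v)\succ(x,v)$. Thus $x\notin F(H,v)$, whereas $x\in F(H,w)$ by \eqref{eq:w}. So no component of $H$ is a singleton, and $|H|=2^j$. Moreover, \eqref{eq:proj} gives
\begin{equation}\label{eq:xD}
x_D\in c_D(H_D)\qquad\text{for all }D\subsetneq K.
\end{equation}
Suppose that $(z,v)$ is rejected from $(H,v)$ for some $z\neq x$. By the choice of $(t,v)$, we have $(t,v)\succ(z,v)$. The set $D$ on which $z$ and $t$ differ is a nonempty proper subset of $K$, and $z_D=x_D$. Since $(z,v)$ is rejected from $([z,t],v)$, we get $x_D\notin c_D(H_D)$, contrary to \eqref{eq:xD}. Hence $F(H,v)=H\setminus\{x\}$, and $k\geq2^j-1$.

\smallskip
\underline{(iii)} Continue the argument of (ii) with $u^-=u^+=u$, and take $z\in H\setminus\{x,t\}$. Then $u(z,v)=u(t,v)>u(x,v)$, so $(x,v)$ is rejected from $([x,z],v)$. This contradicts \eqref{eq:xD} for the set $D$ on which $x$ and $z$ differ.

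\smallskip
\underline{(iv)} First suppose $k\leq2$. Then $j=2$, and $F(A,B')=\{g_1,g_2\}$, with $g_i$ as in Lemma~\ref{lem:twins}(i). Let $H=[g_1,g_2]$, a $2\times2$ menu. By (R1), $g_1,g_2\in F(H,B')$, so $c_p(H_p)=H_p$ for both $p\in K$. It follows that $F(H,w)$ is a diagonal of $H$. Let $z,z'$ be the two rejected points, and apply (R2) to $(z,w)$. The resulting alternative $(y,w)$ cannot have $y$ a neighbor of $z$, since $c_p(H_p)=H_p$. So $y=z'$, and $z'\in F(H,w)$, a contradiction.

Now let $j\geq4$, and suppose $k\leq j+1$. By \eqref{eq:w} and Lemma~\ref{lem:twins}(iii), $F(A,w)$ is a star $\Sigma$ with center $x$. Rename alternatives so that $x=\mathbf0$ and the leaves are the $e_i$, and let $H=\{0,1\}^K\subseteq A$. By (R1) and $k\leq j+1$, we have $F(H,w)=\Sigma$. Lemma~\ref{lem:twins}(iii) then yields
\begin{equation}\label{eq:star}
F(H,C)\in\{\Sigma,\ \Sigma\setminus\{\mathbf0\}\}\qquad\text{for every menu }C\text{ over }Q\setminus K.
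\end{equation}

\emph{Step 1: $c_r$ is single-valued for each $r\notin K$.} Otherwise, (R1) gives distinct $a,b\in X_r$ with $c_r(\{a,b\})=\{a,b\}$. Let $C$ have component $\{a,b\}$ in dimension $r$ and singletons elsewhere. Write the elements of $(H,C)$ as $(z,\ell)$, with $\ell\in\{a,b\}$.

Suppose that $(\mathbf0,\ell)$ is rejected from $(H,C)$. Take $(y,\ell')$ as in (R2), and let $E$ be the smallest menu containing both alternatives. Let $D=\{i:y_i=1\}$. Since $(y,\ell')\in c(E)$, condition \eqref{eq:star} excludes $D=K$, and then \eqref{eq:proj} and \eqref{eq:star} give $|D|\leq1$.

The menu $E$ cannot have just two elements: both would be chosen, because $c_i(\{0,1\})=\{0,1\}$ and $c_r(\{a,b\})=\{a,b\}$. So $D=\{i\}$ for some $i$, and $\ell'\neq\ell$.

The set $\{i,r\}$ is separable. Reading its induced choice from $E$, we see that $c_{\{i,r\}}(\{0,1\},\{a,b\})$ contains $(1,\ell')$ and omits $(0,\ell)$. It must therefore contain $(1,\ell)$, because $\ell\in c_r(\{a,b\})$. By \eqref{eq:star}, both $(e_i,a)$ and $(e_i,b)$ are chosen from $(H,C)$. If $(\mathbf0,a)$ and $(\mathbf0,b)$ are both rejected, the two indices $i$ so obtained are distinct, since $0\in c_i(\{0,1\})$.

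Now count the elements of $c(H,C)$. There is one for each $e_i$. Each of $a$ and $b$ contributes another, which is either $(\mathbf0,\ell)$ or a second alternative over some $e_i$. Thus $k\geq j+2$, a contradiction.

\emph{Step 2.} By Step 1, all alternatives chosen from menus of the form $(A',B')$ have the same component $v$ outside $K$. The alternative $(x,v)$ is rejected from $(A,B')$. Take $(y,v')$ as in (R2), and let $H'=[x,y]$. Then $(x,v)$ is rejected from $(H',B')$, so $x\notin F(H',B')$. On the other hand, $x\in F(H',w)$ by \eqref{eq:w}.

These two sets are therefore twins. Hence $y$ differs from $x$ in every dimension of $K$, and $F(H',w)$ is a star with center $x$. By (R2), $y\in F(H',[v,v'])$. By \eqref{eq:proj}, some element of the star agrees with $y$ on two dimensions. But no element of the star differs from $x$ in two dimensions, a contradiction.
\end{proof}

\section{Traps}\label{sec:traps}

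We now construct joint choices that pass as many tests as possible without being separable.

\begin{definition}
A \emph{trap of order $j$} is a joint choice on a set $K\cup\{q\}$ of dimensions, with $|K|=j$ and $q\notin K$, for which $K$ is the only nonseparable set.
\end{definition}

The next lemma allows us to place a small example inside the given space of alternatives.

\begin{lemma}\label{lem:pad}
Let $c$ be a $k$-valued joint choice with dimensions $Q^0\subseteq Q$ and sets of alternatives $X_p^0\subseteq X_p$. It extends to a $k$-valued joint choice $c'$ on $\prod_{p\in Q}X_p$ that belongs to every class to which $c$ belongs, and is $S$-separable if and only if $c$ is $(S\cap Q^0)$-separable.
\end{lemma}

\begin{proof}
For $p\notin Q^0$, let $X_p^0$ be a single point; this allows us to assume $Q^0=Q$. In each dimension, give rank $0$ to the elements of $X_p^0$, and distinct positive integer ranks to the others. Let $\rho$ act coordinatewise, fixing $X_p^0$ and sending all other elements to one point of $X_p^0$. For a menu $A$, let $A_p^*$ consist of the elements of least rank in $A_p$. Then $\rho$ is injective on $A^*=\prod_pA_p^*$. Put
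\[
c'(A)=\{x\in A^*:\rho(x)\in c(\rho(A^*))\}.
\]
This extends $c$ and is $k$-valued. The claim on separability holds because $*$ and $\rho$ act on each dimension separately.

If $c$ maximizes $\succ$, then $c'$ maximizes the relation that first prefers a smaller total rank, and compares $\rho$-images by $\succ$ when total ranks are equal. This preserves strict partial orders. It also preserves the three numerical models: subtract a large multiple of the total rank from $u^\pm\circ\rho$.

Finally, suppose that $c$ satisfies (R2), and let $x\in A\setminus c'(A)$. If $x\notin A^*$, obtain $y$ by lowering the rank of one coordinate of $x$ within $A$. If $x\in A^*$, take $y\in A^*$ such that $\rho(y)$ is given by (R2) for $\rho(x)$. In either case $y$ verifies (R2) for $c'$.
\end{proof}

\subsection*{Binary traps}

For a menu $A\subseteq\{0,1\}^K$, call $U=\{p:A_p=\{0,1\}\}$ its set of \emph{free} dimensions. Given a nonempty $M\subseteq\{0,1\}^K$, define
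\[
c^M(A)=\{z\in A: z_U\in\pi_U(M)\}.
\]
A pattern $z\in\{0,1\}^D$ is \emph{allowed} if $z\in\pi_D(M)$, and \emph{forbidden} otherwise. A forbidden pattern is \emph{minimal} if all its proper projections are allowed.

\begin{lemma}\label{lem:binary}
\begin{itemize}
\item[\rm(i)] The joint choice $c^M$ is separable and $|M|$-valued, and it induces $c^{\pi_T(M)}$ on each $T\subseteq K$.
\item[\rm(ii)] If $\mathbf1-z$ is allowed for each minimal forbidden pattern $z$, then $c^M$ is rationalizable.
\item[\rm(iii)] Let $M_0,M_1\subseteq\{0,1\}^K$ be twins, and $X_q=\{0,1\}$. Then
\[
c(A,B)=c^{M_b}(A)\times\{b\},\qquad\text{where }b=\min B,
\]
is a trap. It is rationalizable if $c^{M_0}$ and $c^{M_1}$ are.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{(i)} We have $\pi_T(c^M(A))=\{z\in A_T:z_{U\cap T}\in\pi_{U\cap T}(M)\}$ and $|c^M(A)|=|\pi_U(M)|$.

\underline{(ii)} If $z$ is rejected from $A$, take $D\subseteq U$ such that $z_D$ is a minimal forbidden pattern. Let $y$ be $z$ with the coordinates in $D$ flipped. Then $y\in c^M([z,y])$. In any menu containing $y$ and $z$, the dimensions of $D$ are free, so $z$ is rejected. This is (R2).

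\underline{(iii)} Sets containing $q$ are separable by (i). So are the proper subsets $T$ of $K$, since $\pi_T(M_0)=\pi_T(M_1)$. The set $K$ is not separable, as $A=\{0,1\}^K$ shows. To verify (R2) for a rejected $(z,b)$, use $(z,0)$ if $b\neq\min B$. Otherwise use $(y,b)$, where $y$ is given by (R2) for $c^{M_b}$.
\end{proof}

\begin{theorem}\label{thm:traps}
There are $k$-valued traps of order $j$, with two alternatives per dimension, in each of the following cases:
\begin{itemize}
\item[\rm(i)] for utility maximizers, $(j,k)=(1,1)$;
\item[\rm(ii)] for semiorder maximizers, $j\geq2$ and $k=2^j-1$;
\item[\rm(iii)] for rationalizable joint choices, $(j,k)=(3,4)$, or $j\geq4$ and $k=j+2$;
\item[\rm(iv)] for arbitrary joint choices, $(j,k)=(2,2)$, or $j\geq3$ and $k=j+1$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we give twins for Lemma~\ref{lem:binary}(iii).

\underline{(i)} Take $M_b=\{b\}$. The trap maximizes $u(z,b)=-2b-|z-b|$.

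\underline{(ii)} Take $M_0=\{0,1\}^K\setminus\{\mathbf1\}$ and $M_1=\{0,1\}^K\setminus\{\mathbf0\}$. Writing $|z|$ for the number of ones in $z$, put
\[
u^-(z,0)=-|z|,\qquad u^-(z,1)=|z|-3j,\qquad u^+=u^-+j-1.
\]
Every $(z,0)$ dominates every $(z',1)$. The only other comparisons are $(\mathbf0,0)\succ(\mathbf1,0)$ and $(\mathbf1,1)\succ(\mathbf0,1)$. So the trap maximizes this semiorder.

\underline{(iii)} For $j=3$, take the vectors of even weight and those of odd weight. All proper patterns are allowed, and flipping all three coordinates changes parity, so Lemma~\ref{lem:binary}(ii) applies. For $j\geq4$, take
\[
M_0=\{\mathbf0,e_1,\dots,e_j,\mathbf1\},\qquad M_1=M_0\setminus\{\mathbf0\}.
\]
The minimal forbidden patterns are those with two ones and one zero, together with $\mathbf0\in\{0,1\}^K$ in the case of $M_1$. Their complements are allowed, so Lemma~\ref{lem:binary}(ii) applies again.

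\underline{(iv)} For $j=2$, take $\{00,11\}$ and $\{01,10\}$. For $j\geq3$, take $\{\mathbf0,e_1,\dots,e_j\}$ and $\{e_1,\dots,e_j\}$.
\end{proof}

\subsection*{A transitive trap with linearly many ties}

Transitivity makes it harder to keep choice sets small. The comparisons that eliminate ties can be composed, and a composite comparison may violate separability on a small set of dimensions. We control all compositions by arranging both the dimensions and the alternatives of $q$ on a circle.

\begin{theorem}\label{thm:poset}
For every $m\geq2$, there is a $7m$-valued trap of order $m+1$ that maximizes a strict partial order. The dimensions in $K$ have two alternatives each, and $q$ has $m$.
\end{theorem}

\begin{proof}
\emph{Step 1: the circle.} For $v,s\in\Z_m$, let $\delta(v,s)\in\{0,\dots,m-1\}$ be the residue of $s-v$. Let $(v,l]=\{s:0<\delta(v,s)\leq\delta(v,l)\}$, which is empty if $v=l$. Note that $s\in(v,l]$ implies $(s,l]\subseteq(v,l]$.

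Write $v\to_l s$ if $v,s,l$ are distinct, occur in this cyclic order, and
\[
\delta(v,s)<\min\{\delta(s,l),\ \delta(l,v)\}.
\]
We need four properties of this relation:
\begin{itemize}
\item[(P1)] if $v\to_l s$, then $s\in(v,l]$ and $s\neq l$;
\item[(P2)] $l+1\to_l s$ never holds;
\item[(P3)] if $v\to_t s\to_l t$, then $t\in(v,l]$;
\item[(P4)] if $t+1\to_l s\to_t v'$, then $v'\in(t,l]$.
\end{itemize}
The first is clear, and the second holds because $\delta(l,l+1)=1$. In (P3) we have $\delta(v,s)<\delta(s,t)<\delta(l,s)$. So $v$ lies strictly between $l$ and $s$, and the cyclic order is $l,v,s,t$. In (P4) we have $l\neq t$ by (P2), and
\[
\delta(s,v')<\delta(t,s)\leq\delta(t+1,s)+1\leq\delta(s,l).
\]
Hence $v'\in(s,l]\subseteq(t+1,l]\subseteq(t,l]$.

\smallskip
\emph{Step 2: the order.} Let $K=\{h\}\cup\Z_m$, with binary dimensions, and let $X_q=\Z_m$. Write an alternative as $(a,Y,v)$. Here $a$ is the coordinate in dimension $h$, the set $Y\subseteq\Z_m$ lists the other dimensions of $K$ with coordinate $1$, and the \emph{label} $v$ is the coordinate in dimension $q$. Consider the following moves:
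\begin{itemize}
\item[(M1)] $(a,Y,v)\mapsto(a,Y\setminus\{l,l'\},v)$, for distinct $l,l'\in Y$;
\item[(M2)] $(a,Y,v)\mapsto(a,Y\setminus\{l\},s)$, for $l\in Y$ and $v\to_l s$;
\item[(M3)] $(0,Y,v)\mapsto(1,Y\setminus\{l\},s)$, for $l\in Y$ and $s\in(v,l]$;
\item[(M4)] $(0,Y,t)\mapsto(1,Y\cup\{t\},t+1)$, for $t\notin Y$.
\end{itemize}
Let $y\succ x$ if a nonempty sequence of moves leads from $x$ to $y$. Each move either raises $a$, or keeps $a$ and shrinks $Y$. So $\succ$ is a strict partial order. Let $c$ maximize it.

\smallskip
\emph{Step 3: the chosen alternatives.} Fix a menu. Let $A_h$ and $B$ be its components in dimensions $h$ and $q$, and let $U\subseteq\Z_m$ be the set of its free dimensions in $\Z_m$. An alternative $x=(a,Y,v)$ in the menu is determined by $a$, $L=Y\cap U$ and $v$. For $l\in\Z_m$, put
\[
N_l=\{v\in B: v\to_l s\text{ for no }s\in B\},
\]
and let $\lambda_l$ be the unique $v\in B$ with $B\cap(v,l]=\es$. By (P1), $\lambda_l\in N_l$. Define
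\begin{align*}
W&=\{(\es,v):v\in B\}\cup\{(\{l\},v):l\in U,\ v\in N_l\},\\
W^\circ&=\{(\es,v):v\in B,\text{ and }v\notin U\text{ or }v+1\notin B\}\cup\{(\{l\},\lambda_l):l\in U\}.
\end{align*}
Then $W^\circ\subseteq W$. We claim that the set of chosen triples $(a,L,v)$ is
\begin{equation}\label{eq:choice}
A_h\times W\ \text{ if }|A_h|=1,\qquad\quad(\{1\}\times W)\cup(\{0\}\times W^\circ)\ \text{ if }|A_h|=2.
\end{equation}
An alternative not listed in \eqref{eq:choice} is improved within the menu by a single move: by (M1) if $|L|\geq2$, by (M2) or (M3) if $|L|=1$, and by (M4) if $L=\es$.

Conversely, let $x=(a,Y,v)$ be listed, and suppose that a sequence of moves leads from $x$ to an alternative $(a',Y',v')$ in the menu. The intermediate alternatives need not be in the menu, but we do have $Y\setminus L\subseteq Y'$ and $v'\in B$.

Suppose first that (M4) is not used. Then no removed element is restored, so only elements of $L$ can be removed. Hence $L=\{l\}$, and the sequence is a single move (M2) or (M3). The former contradicts $v\in N_l$. The latter requires $a=0$ and $|A_h|=2$, and contradicts $v=\lambda_l$.

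Suppose next that (M4) is used, with parameter $t$. Then $a=0$ and $|A_h|=2$, so $(L,v)\in W^\circ$. The move (M4) occurs once, and all other moves are of type (M1) or (M2). They can only remove elements of $L\cup\{t\}$. Moreover, a move (M2) that removes $t$ cannot come immediately before (M4), by (P1), nor immediately after it, by (P2). There are two cases.
\begin{itemize}
\item If $L\subseteq\{t\}$, then (M4) is the only move. So $v=t\in Y'\setminus Y$, which gives $L=\es$ and $v\in U$. Also $v+1=v'\in B$. This contradicts $(L,v)\in W^\circ$.
\item Otherwise $L=\{l\}$ with $l\neq t$, and $v=\lambda_l$. Before (M4), either the label does not change, or $v\to_l t$, or $v\to_t s\to_l t$ for some $s$. By (P1) and (P3), we get $t=v$ or $t\in(v,l]$. After (M4), either $v'=t+1$, or $t+1\to_l v'$, or $t+1\to_l s\to_t v'$ for some $s$. By (P1) and (P4), we get $v'\in(t,l]$. Thus $v'\in B\cap(v,l]$, which contradicts $v=\lambda_l$.
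\end{itemize}
This proves \eqref{eq:choice}.

\smallskip
\emph{Step 4: the number of ties.} For $v\in B$, let $v+g$ be the next element of $B$ on the circle, where $g=m$ if $|B|=1$. These gaps $g$ sum to $m$. If $2g<\delta(v,l)<m-g$, then $v\to_l v+g$. So $v\in N_l$ for at most $3g+1\leq4g$ values of $l$. Hence $|W|\leq m+4m$. Since $|W^\circ|\leq2m$, the joint choice $c$ is $7m$-valued.

\smallskip
\emph{Step 5: separability.} By Lemma~\ref{lem:cap}, it suffices to show that $(K\cup\{q\})\setminus\{p\}$ and $K\setminus\{p\}$ are separable for each $p\in K$, and that $K$ is not.

Let $p=h$. Forgetting $a$ in \eqref{eq:choice} leaves $W$, whatever $A_h$ is. Forgetting the label as well leaves $\es$ and the sets $\{l\}$ with $l\in U$, whatever $B$ is.

Let $p=t\in\Z_m$. If $t\notin U$, then $W$ and $W^\circ$ do not depend on which alternative is offered in dimension $t$. If $t\in U$, forgetting dimension $t$ turns $W$ and $W^\circ$ into the corresponding sets for $U\setminus\{t\}$. This is clear for $W$. In $W^\circ$, the pair $(\{t\},\lambda_t)$ becomes $(\es,\lambda_t)$. If $t\in B$, this is $(\es,t)$, the only pair that can be gained by deleting $t$ from $U$. If $t\notin B$, no pair is gained, and $(\es,\lambda_t)$ was already present because $\lambda_t+1\notin B$. So $(K\cup\{q\})\setminus\{t\}$ is separable.

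Finally, forget the label in $W$ and $W^\circ$. Both give every $\{l\}$ with $l\in U$, and $W$ gives $\es$. The set $W^\circ$ gives $\es$ unless every $v\in B$ has $v\in U$ and $v+1\in B$, that is, unless $B=U=\Z_m$. This exception shows that $K$ is not separable. It does not arise when $t\notin U$. By the previous paragraph, we may assume $t\notin U$ when projecting onto $K\setminus\{t\}$, so this set is separable.
\end{proof}

\section{Conclusive families and the number of tests}\label{sec:count}

The results of the last two sections combine into our characterization.

\begin{theorem}\label{thm:main}
Let $k\geq1$. For each of the following classes of complete $k$-valued joint choices, a family of subsets of $Q$ is conclusive if and only if it is $d$-selective:
\begin{itemize}
\item[\rm(i)] utility maximizers, with $d=1$;
\item[\rm(ii)] maximizers of semiorders, or of interval orders, with $d=\lfloor\log_2(k+1)\rfloor$;
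\item[\rm(iii)] rationalizable joint choices, with $d=1,1,2,3$ for $k=1,2,3,4$, and $d=k-2$ for $k\geq5$;
\item[\rm(iv)] all joint choices, with $d=k$ for $k\leq2$, and $d=k-1$ for $k\geq3$.
\end{itemize}
For maximizers of strict partial orders, the condition in {\rm(iii)} is sufficient. If $|X_q|\geq\lfloor k/7\rfloor$ for all $q$, it is necessary that the family be $(\lfloor k/7\rfloor+1)$-selective.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:depth}, every nonseparable member of the class has depth at most $d$. Sufficiency follows from Lemma~\ref{lem:depth}. Maximizers of strict partial orders are rationalizable, so (iii) covers them.

Conversely, suppose that $\fS$ is not $d$-selective. Take $K$ and $q\notin K$, with $1\leq|K|\leq d$, such that no $S\in\fS$ contains $K$ and omits $q$. Since the classes are nested, Theorem~\ref{thm:traps} provides a $k$-valued trap of order $|K|$ in the class. Place it on $K\cup\{q\}$ and extend it by Lemma~\ref{lem:pad}. The nonseparable sets of the extension are exactly those that contain $K$ and omit $q$. So $\fS$ is not conclusive.

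For partial orders, argue in the same way with $|K|\leq\lfloor k/7\rfloor+1$. Use Theorem~\ref{thm:traps}(i)--(ii) if $|K|\leq2$, and Theorem~\ref{thm:poset} with $m=|K|-1$ otherwise.
\end{proof}

To count tests, associate to $\fS=\{S_1,\dots,S_t\}$ the sets $J(q)=\{i:q\notin S_i\}$. The family $\fS$ is $d$-selective exactly when no $J(q)$ is covered by at most $d$ of the others. Hence $\sel_d(n)$ is the least number of points that carry a \emph{$d$-cover-free family} with $n$ members. We use three known facts.
\begin{itemize}
\item We have $\sel_d(n)\leq\min\{n,\lceil e(d+1)^2\ln n\rceil\}$. For the first bound, take the sets $Q\setminus\{q\}$. For the second, draw sets that contain each dimension independently with probability $d/(d+1)$. Such a set contains a given $K$ with $|K|\leq d$ and omits a given $q\notin K$ with probability greater than $1/(e(d+1))$. A union bound over at most $n^{d+1}$ pairs concludes.
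\item A $d$-cover-free family on $t\leq d^2+d+1$ points has at most $t$ members (Huang and Liu, 2026, Theorem 1.2). Thus $\sel_d(n)=n$ for $n\leq d^2+d+2$.
\item For an absolute constant $\gamma>0$ and all $d\geq2$, we have $\sel_d(n)\geq\gamma\min\{n,\,d^2\log n/\log d\}$ (D'yachkov and Rykov, 1982; Ruszink\'o, 1994; F\"uredi, 1996). Also, $\sel_1(n)\geq\log_2 n$.
\end{itemize}
Substituting the values of $d$ gives the following counts.

\begin{corollary}
Consider complete $k$-valued joint choices.
\begin{itemize}
\item[\rm(i)] Rationalizable choices require $n$ tests whenever $k\geq5$ and $n\leq k^2-3k+4$.
\item[\rm(ii)] For $k\geq2$ and $n\geq k^2$, the least size of a conclusive family for rationalizable choices, or for all choices, is $\Omega(k^2\log n/\log k)$ and $O(k^2\log n)$. The same holds for maximizers of strict partial orders if $|X_q|\geq\lfloor k/7\rfloor$ for all $q$.
\item[\rm(iii)] For $k\geq2$, maximizers of interval orders have a conclusive family of size $O((\log k)^2\log n)$.
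\end{itemize}
\end{corollary}

CGPS illustrate their method with ten dimensions, for which five tests form a selective family. Five is optimal for utility maximizers. If we only know that the choice is rationalizable and selects at most four bundles, then $d=3$, and ten tests are needed.

An experimenter could also choose each test after seeing the earlier outcomes, or choose tests at random. The first option saves nothing. The second removes the dependence on $n$, but not the dependence on $d$.

\begin{corollary}
Fix a class in Theorem~\ref{thm:main}{\rm(i)--(iv)}, with its value of $d$. Consider adaptive procedures that decide separability on this class by asking only whether given sets are separable.
\begin{itemize}
\item[\rm(i)] The optimal deterministic procedure asks $\sel_d(n)$ questions in the worst case.
\item[\rm(ii)] If $d\leq n-1$, the optimal randomized procedure with error probability at most $1/3$ asks between $(d+1)/3$ and $3(d+1)$ questions in the worst case.
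\end{itemize}
\end{corollary}

\begin{proof}
\underline{(i)} On a separable joint choice all answers are positive, and the sets asked about must form a conclusive family.

\underline{(ii)} Draw a set of $d+1$ dimensions uniformly, and a uniform element $q$ of it. Let $K$ consist of the other $d$, and consider the corresponding extended trap. A fixed set $S$ contains $K$ and omits $q$ with probability at most $1/(d+1)$. So a procedure with at most $t$ questions distinguishes this trap from a separable choice with advantage at most $t/(d+1)$. Hence $t\geq(d+1)/3$.

Conversely, a nonseparable member of the class has a nonseparable set $K$ with $|K|\leq d$. By Lemma~\ref{lem:cap}, there is $q\notin K$ such that every set containing $K$ and omitting $q$ is nonseparable. With $3(d+1)$ random sets drawn as above, we miss all of these with probability less than $e^{-3/e}<1/3$.
\end{proof}

\section{Rationalizability on fewer dimensions}\label{sec:rat}

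Theorem 5 of CGPS asserts that a separable joint choice is rationalizable as soon as its induced choices on a selective family are. Here too the correct condition depends on the number of ties.

\begin{theorem}
Let $k\geq2$. The following statements are equivalent for a family $\fS$ of nonempty subsets of $Q$:
\begin{itemize}
\item[\rm(i)] every complete, separable, $k$-valued joint choice $c$ such that $c_S$ is rationalizable for all $S\in\fS$ is itself rationalizable;
\item[\rm(ii)] every set of at most $k$ dimensions is contained in a member of $\fS$.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{(ii)$\implies$(i):} Let $x\in A\setminus c(A)$. For each element of $c(A)$, pick a dimension in which it differs from $x$. Some $S\in\fS$ contains all these dimensions, so $x_S\notin c_S(A_S)$. Take $y_S\in A_S$ as in (R2) for $c_S$, and let $y=(y_S,x_{Q\setminus S})\in A$. By separability, $y\in c([x,y])$. If $x$ were chosen from a menu containing $y$, then $c_S$ would choose $x_S$ from a menu containing $y_S$, which is impossible. So $c$ satisfies (R2).

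\underline{(i)$\implies$(ii):} If (ii) fails, some set $K$ of size $j=\min\{k,n\}\geq2$ lies in no member of $\fS$. Let $M=\{e_1,\dots,e_j\}\subseteq\{0,1\}^K$. By Lemma~\ref{lem:binary}(i), $c^M$ is separable and $k$-valued.

For $T\subsetneq K$, the minimal forbidden patterns of $\pi_T(M)$ consist of two ones, and their complements are allowed. So the choice induced on $T$ is rationalizable by Lemma~\ref{lem:binary}(ii).

However, $c^M$ violates (R2) at $\mathbf0$. Indeed, $\mathbf0$ is rejected from $[\mathbf0,y]$ only if $y=\mathbf1$, and $\mathbf1$ is rejected from that menu as well.

Extend $c^M$ as in Lemma~\ref{lem:pad}. The extension is separable and still violates (R2). On each $S\in\fS$, it induces the analogous extension of $c^{\pi_{S\cap K}(M)}$, which is rationalizable. So (i) fails.
\end{proof}

For $j=2$, the choice $c^M$ is, up to relabeling, the second joint choice in Counterexample 3 of CGPS. The theorem shows that the same obstruction occurs in every dimension. In particular, if $k\geq n$, no family of proper subsets of $Q$ certifies rationalizability.

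\section{Conclusions}\label{sec:end}

The cost of certifying separability is set by how many dimensions a dependence can hide in. With at most $k$ selected bundles, this number is one for utility maximizers and logarithmic in $k$ for interval orders. It is linear in $k$ for rationalizable choices, and even for partial orders when the dimensions are large enough. Our lower bounds use complete domains, so the richness conditions on menus in CGPS cannot circumvent them.

Two questions on partial orders remain open. We have located their largest depth only between about $k/7$ and $k$. Moreover, Theorem~\ref{thm:poset} uses one dimension with many alternatives, and we do not know whether linear depth is possible when all dimensions are binary. The remaining factor $\log k$ in our counts for rationalizable and arbitrary choices is the classical gap in the bounds on cover-free families. By Theorem~\ref{thm:main}, any progress on that gap transfers exactly to separability tests.

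\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramsky, S. (2013). Relational hidden variables and non-locality. \emph{Studia Logica} 101, 411--452.

Bondy, J.\,A. (1972). Induced subsets. \emph{Journal of Combinatorial Theory B} 12, 201--202.

Bradley, W.\,J., Hodge, J.\,K., and Kilgour, D.\,M. (2005). Separable discrete preferences. \emph{Mathematical Social Sciences} 49, 335--353.

Carpentiere, D., Giarlotta, A., Petralia, A.\,E., and Sudano, E. (2025). Separable joint choices. arXiv preprint, April 2025.

Chambers, C.\,P., Masatlioglu, Y., and Turansick, C. (2024). Correlated choice. \emph{Theoretical Economics} 19, 1087--1117.

D'yachkov, A.\,G., and Rykov, V.\,V. (1982). Bounds on the length of disjunctive codes. \emph{Problemy Peredachi Informatsii} 18(3), 7--13.

Echenique, F. (2014). Testing for separability is hard. arXiv:1401.4499.

Erd\H{o}s, P., Frankl, P., and F\"uredi, Z. (1985). Families of finite sets in which no set is covered by the union of $r$ others. \emph{Israel Journal of Mathematics} 51, 79--89.

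Fishburn, P.\,C. (1970). Intransitive indifference with unequal indifference intervals. \emph{Journal of Mathematical Psychology} 7, 144--149.

F\"uredi, Z. (1996). On $r$-cover-free families. \emph{Journal of Combinatorial Theory A} 73, 172--173.

Gorman, W.\,M. (1968). The structure of utility functions. \emph{Review of Economic Studies} 35, 367--390.

Huang, X., and Liu, H. (2026). The asymptotic Erd\H{o}s--Frankl--F\"uredi cover-free conjecture. arXiv:2610.22021.

Kashaev, N., Pl\'avala, M., and Aguiar, V.\,H. (2024). Entangled vs.\ separable choice. arXiv:2403.09045.

Kautz, W.\,H., and Singleton, R.\,C. (1964). Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory} 10, 363--377.

Kushilevitz, E., Linial, N., Rabinovich, Y., and Saks, M. (1996). Witness sets for families of binary vectors. \emph{Journal of Combinatorial Theory A} 73, 376--380.

Luce, R.\,D. (1956). Semiorders and a theory of utility discrimination. \emph{Econometrica} 24, 178--191.

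Popescu, S., and Rohrlich, D. (1994). Quantum nonlocality as an axiom. \emph{Foundations of Physics} 24, 379--385.

Ruszink\'o, M. (1994). On the upper bound of the size of the $r$-cover-free families. \emph{Journal of Combinatorial Theory A} 66, 302--310.

Spencer, J. (1970). Minimal completely separating systems. \emph{Journal of Combinatorial Theory} 8, 446--447.

}

\end{document}
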